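\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{One Rectangle Bounds the Error of Graphon Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the error bound of Parada-Mayorga, Wang and Ribeiro for graphon pooling. Their theorem controls the change in a Lipschitz filter by the square root of a cut norm, measured from the pooled graph either to the graphon or to a graph with at most four times as many nodes. We obtain both bounds from one explicit rectangle, built by taking signs twice, starting from a leading eigenfunction of the pooling error. The argument needs only the spectral theorem and Parseval's identity. It removes the second order remainder of the original bounds, lowers their constant from $\sqrt8$ to $2$, and extends to graphon neural networks. We also show that the cells of the larger graph must be allowed to be measurable sets, since the second bound fails for intervals.
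\end{abstract}

\section{Introduction}

Pooling trades a large domain for a small one, and it is useful when filters behave almost identically on the two. For large dense graphs this can be made precise with graphons, which represent graphs of every size as operators on $L^2([0,1])$~\cite{lovasz,ruiz}.

In this paper we revisit the main guarantee for graphon pooling, due to Parada-Mayorga, Wang and Ribeiro~\cite[Theorem~3]{pwr}. Let $G$ be pooled from a graphon $W$, let $h$ be a $C$-Lipschitz filter, and let $E=T_W-T_{W_G}$ be the error in the shift operator. If $\|E\|_{\HS}\le\gamma\|E\|_{\op}$, their theorem gives
\begin{multline}\label{eq:original}
\|h(T_W)-h(T_{W_G})\|_{\op}\\
\le \gamma C\sqrt{8\|W-W_G\|_\square}+\mathcal O(\|E\|_{\op}^2).
\end{multline}
It adds that, for pooling by integration, $W$ can be replaced inside the cut norm by $W_H$, where $H$ is pooled on a refined partition and $|V(H)|\le4|V(G)|$.

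The proof in~\cite{pwr} linearizes $h$ with a Fr\'echet derivative and finds the spectrum of that derivative in a tensor product space. It then imports two results on the cut norm. One compares it with the operator norm~\cite{ruiz,reply,janson}, and the other provides a refinement that preserves it exactly~\cite{lovasz}.

Our starting point is that the bounds do not need the cut norm to be attained. They need only one rectangle on which $W-W_G$ has integral at least $\|E\|_{\op}^2/4$ in absolute value, and such a rectangle can be written down. This leads to the following contributions.

\begin{itemize}
\item[\textbf{(C1)}] We prove both bounds at once, with constant $2$ and no remainder. One chain of inequalities takes the place of both imported results, and a classical two-line computation takes the place of the derivative (Theorem~\ref{thm:filter}).
\item[\textbf{(C2)}] We obtain the same improvement for graphon neural networks (Theorem~\ref{thm:network}).
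\item[\textbf{(C3)}] We clarify what can be required of $H$. Its cells cannot always be intervals, but with the original constant $\sqrt8$ it needs only $2|V(G)|$ nodes (Section~\ref{sec:intervals} and Remark~\ref{rem:two}).
\end{itemize}

Section~\ref{sec:prelim} sets up operators and networks on graphons. Section~\ref{sec:pooling} states the results and relates them to earlier work. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} concludes. The proofs are in the appendices.

\section{Filters and Networks on Graphons}\label{sec:prelim}

\subsection{Shift operators and norms}

All functions are real and all sets are measurable. We write $\chi_I$ for the indicator of $I$, $|I|$ for its measure, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1])$. A \emph{kernel} is a bounded symmetric measurable function $U$ on $[0,1]^2$, and a \emph{graphon} is a kernel with values in $[0,1]$. The shift operator and the cut norm of $U$ are
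\begin{align*}
(T_Uf)(v)&=\int_0^1U(u,v)f(u)\,du,\\
\|U\|_\square&=\sup_{I,J\subset[0,1]}\Big|\int_{I\times J}U\Big|.
\end{align*}
We denote the operator norm on $L^2([0,1])$ by $\|\cdot\|_{\op}$ and the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$.

\subsection{Filters and graphon neural networks}

For a graphon $W$, the operator $T_W$ has an orthonormal eigenbasis $\{\varphi_i\}$ with eigenvalues $\alpha_i\in[-1,1]$. A \emph{$C$-Lipschitz filter} is a real function $h$ on $[-1,1]$ with $|h(s)-h(t)|\le C|s-t|$. It acts by $h(T_W)\varphi_i=h(\alpha_i)\varphi_i$. This includes the filters $\sum_kh_kT_W^k$ of~\cite{pwr}.

A graphon neural network on graphons $W_1,\dots,W_L$ sends $x_0=x$ to $\Phi(x;W_1,\dots,W_L)=x_L$, where
\[
x_\ell=\eta_\ell\big(h_\ell(T_{W_\ell})x_{\ell-1}\big).
\]
We assume that $|h_\ell|\le1$ and that the pointwise nonlinearity $\eta_\ell$ is $1$-Lipschitz with $\eta_\ell(0)=0$. The proof of~\cite[Theorem~4]{pwr} uses the same normalizations, the last one implicitly.

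\section{Error Bounds for Graphon Pooling}\label{sec:pooling}

Let $\{Q_1,\dots,Q_N\}$ be a partition of $[0,1]$. Cells of measure zero are always discarded. A \emph{graph $G$ on this partition} has one node per cell and symmetric weights $\mathbf A(i,j)\in[0,1]$. Its induced graphon $W_G$ equals $\mathbf A(i,j)$ on $Q_i\times Q_j$. We say that $G$ is \emph{obtained from $W$ by integration} if
\begin{equation}\label{eq:integration}
\mathbf A(i,j)=\frac1{|Q_i||Q_j|}\int_{Q_i\times Q_j}W.
\end{equation}
Methods \textbf{M1} and \textbf{M2} of~\cite{pwr} apply~\eqref{eq:integration} on regular and irregular grids, and method \textbf{M3} takes sampled values of $W$ as weights. Our bounds hold for every $G$, so they cover all three.

\subsection{Bounds for filters and networks}

\begin{theorem}\label{thm:filter}
Let $W$ be a graphon and $G$ a graph on a partition $\mathcal P$. Suppose that, for some $\gamma>0$,
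\begin{equation}\label{eq:gamma}
\|T_W-T_{W_G}\|_{\HS}\le\gamma\|T_W-T_{W_G}\|_{\op}.
\end{equation}
Then every $C$-Lipschitz filter $h$ satisfies
\begin{equation}\label{eq:first}
\|h(T_W)-h(T_{W_G})\|_{\op}\le2\gamma C\sqrt{\|W-W_G\|_\square}.
\end{equation}
Moreover, there is a graph $H$, independent of $h$ and obtained from $W$ by integration on a refinement of $\mathcal P$, such that $|V(H)|\le4|V(G)|$ and
\begin{equation}\label{eq:second}
\|h(T_W)-h(T_{W_G})\|_{\op}\le2\gamma C\sqrt{\|W_H-W_G\|_\square}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

Theorem~\ref{thm:filter} implies both bounds of~\cite[Theorem~3]{pwr}. The proof also says what $H$ is. Take a leading eigenfunction of $E$, and let $I$ be the heavier of its two sign sets. Let $J$ be the heavier sign set of $E\chi_I$. Then split each node of $G$ according to membership in $I$ and in $J$.

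The bounds pass through the layers of a network as in~\cite[Theorem~4]{pwr}.

\begin{theorem}\label{thm:network}
Let $G_1,\dots,G_L$ satisfy~\eqref{eq:gamma}, and let the filters $h_\ell$ be $C$-Lipschitz. Then
\begin{multline*}
\|\Phi(x;W,\dots,W)-\Phi(x;W_{G_1},\dots,W_{G_L})\|_2\\
\le2\gamma C\|x\|_2\sum_{\ell=1}^L\sqrt{\|W-W_{G_\ell}\|_\square}.
\end{multline*}
The inequality also holds with $\|W_{H_\ell}-W_{G_\ell}\|_\square$ under the root, where $H_\ell$ is the graph that Theorem~\ref{thm:filter} assigns to $G_\ell$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:network}.\end{proof}

\subsection{The refined graph}

The statements in~\cite{pwr} use one symbol for the leading terms of the two bounds. They can therefore be read as also asserting that, for some $H$, the two cut norms are equal. Our error bounds do not use this known fact, but we prove it so that both readings are covered.

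\begin{lemma}[cf.\ {\cite[Lemma~9.11]{lovasz}}]\label{lem:equality}
The graph $H$ in Theorem~\ref{thm:filter} can be chosen so that $\|W_H-W_G\|_\square=\|W-W_G\|_\square$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:equality}.\end{proof}

\begin{remark}\label{rem:cells}\normalfont
The cells of $H$ are measurable sets, as they are in the result of~\cite{lovasz} from which~\cite{pwr} obtains $H$. Methods \textbf{M1} and \textbf{M2}, however, are described with intervals. Section~\ref{sec:intervals} shows that the claim about $H$ is false if intervals are required, so the measurable version is the one to prove. When $\mathcal P$ consists of intervals, a measure preserving rearrangement inside each of them turns the cells of $H$ into intervals and leaves $W_G$ unchanged. Thus $H$ is an irregular grid pooling of a relabeling of $W$.
\end{remark}

\subsection{Related work}

The inequality $\|h(T)-h(\tilde T)\|_{\HS}\le C\|T-\tilde T\|_{\HS}$, which is Step~1 of our proof, is classical, and so is its derivation from two eigenbases. Kittaneh~\cite{kittaneh} proves it for normal operators. For smoother filters, Maskey, Levie and Kutyniok~\cite{maskey} obtain operator norm bounds without~\eqref{eq:gamma}.

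For $|U|\le1$, the estimate $\|T_U\|_{\op}^2\le8\|U\|_\square$ used in~\cite{pwr} is derived in~\cite{reply} from Janson's interpolation bound~\cite[Lemma~E.6]{janson}. Nikiforov~\cite[Theorem~3]{nikiforov} has the constant $4$ for real matrices. The argument closest to our Step~2 is that of Yue~\cite[Lemma~2.3]{yue}. On a finite probability space, it applies the $1\to\infty$ and $\infty\to1$ operator norms to an eigenvector, and it quotes the comparison of the second norm with the cut norm. The boundedness of eigenfunctions appears in~\cite[Lemma~1.4]{szegedy}, and rounding singular vectors to sets goes back to Frieze and Kannan~\cite{fk}.

We know of no later proof of~\cite[Theorem~3]{pwr}. The shortest one we can assemble from these works follows the Hilbert--Schmidt inequality with three more results: the comparison of the cut norm with the $\infty\to1$ norm, the bound of Nikiforov or Yue extended to kernels, and Lemma~\ref{lem:equality}. Our contribution is to run the eigenvector argument on two explicit sets, so that its output is a rectangle. That rectangle gives~\eqref{eq:first} and~\eqref{eq:second} together, and none of the three results is needed for them.

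\section{Examples}\label{sec:examples}

\subsection{The constant is attained}

Let $r=1$ on $[0,\frac12]$ and $r=-1$ elsewhere. Put $W(u,v)=(1+r(u)r(v))/2$, and let $G$ be the two-node graph with $W_G=1-W$. Then $W-W_G=r(u)r(v)$ has cut norm $1/4$, and $\|E\|_{\op}=\|E\|_{\HS}=1$. With $h(t)=Ct$ and $\gamma=1$, both sides of~\eqref{eq:first} equal $C$. The constant $2$ is therefore optimal in the generality of Theorem~\ref{thm:filter}.

\subsection{Intervals do not suffice}\label{sec:intervals}

Divide each of $[\frac15,\frac25]$ and $[\frac35,\frac45]$ into $2m$ equal intervals. Let $r_1$ alternate between $1$ and $-1$ on the first family, let $r_2$ do so on the second, and let both vanish elsewhere. For $0<a\le\frac12$ set
\[
W(u,v)=\tfrac12+a\big(r_1(u)r_2(v)+r_2(u)r_1(v)\big).
\]
Pooling to one node by \textbf{M1} gives $W_G=\frac12$. The nonzero eigenvalues of $E$ are $\pm a/5$, so~\eqref{eq:gamma} holds with $\gamma=\sqrt2$.

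Take any partition into at most four intervals, with a cell $Q$ meeting $[\frac15,\frac25]$ and a cell $Q'$ meeting $[\frac35,\frac45]$. One of them has length at least $\frac1{10}$. Otherwise they would miss $0$, $\frac12$ and $1$, and there would be five cells. The integral of $r_k$ over any interval is at most $1/(10m)$ in modulus. Hence the mean of $r_1$ on $Q$ times the mean of $r_2$ on $Q'$ is at most $1/m$ in modulus.

It follows that every weight of $H$ is within $2a/m$ of $\frac12$, so $\|W_H-W_G\|_\square\le2a/m$. For $h(t)=t$, the second bound of~\cite{pwr} with a remainder $K\|E\|_{\op}^2$ would then give
\[
a/5\le\sqrt{32a/m}+Ka^2/25.
\]
For any fixed $K>0$, this fails when $a<5/K$ and $m$ is large.

\section{Discussion and Conclusions}\label{sec:discussion}

We proved the pooling bounds of~\cite{pwr} by comparing two eigenbases and exhibiting one rectangle. The filter enters only in the first step and the cut norm only after it. Since nothing is linearized, no remainder appears and the filter need not be differentiable.

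The proof also explains the factor four in $|V(H)|\le4|V(G)|$: each side of the rectangle splits a node in two. A maximizing rectangle is needed only for the exact equality in Lemma~\ref{lem:equality}.

\appendices

\section{Background material}\label{app:background}

For a kernel $U$, the operator $T_U$ is compact and self-adjoint. By the spectral theorem it has an orthonormal eigenbasis of $L^2([0,1])$, in which we include a basis of its null space, and it has an eigenvalue of modulus $\|T_U\|_{\op}$. By Parseval's identity, for any bounded operator $D$ and any two orthonormal bases,
\begin{equation}\label{eq:parseval}
\|D\|_{\op}^2\le\|D\|_{\HS}^2=\sum_{i,j}\langle\varphi_i,D\psi_j\rangle^2.
\end{equation}

\section{Proofs}

We write $U=W-W_G$ and $E=T_U$, so that $|U|\le1$.

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

\emph{Step 1: two eigenbases.} Let $\{\varphi_i\}$ and $\{\psi_j\}$ be orthonormal eigenbases of $T_W$ and $T_{W_G}$, with eigenvalues $\alpha_i$ and $\beta_j$. For $D=h(T_W)-h(T_{W_G})$ we have
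\begin{align*}
\langle\varphi_i,D\psi_j\rangle&=(h(\alpha_i)-h(\beta_j))\langle\varphi_i,\psi_j\rangle,\\
\langle\varphi_i,E\psi_j\rangle&=(\alpha_i-\beta_j)\langle\varphi_i,\psi_j\rangle.
\end{align*}
The first number is at most $C$ times the second in modulus. So~\eqref{eq:parseval} and~\eqref{eq:gamma} give
\begin{equation}\label{eq:step1}
\|D\|_{\op}\le C\|E\|_{\HS}\le\gamma C\|E\|_{\op}.
\end{equation}
If $E=0$ we are done, with $H=G$. Assume that $E\ne0$.

\emph{Step 2: one rectangle.} For an integrable $g$, let $\sigma(g)$ be whichever of $\{g>0\}$ and $\{g<0\}$ carries the larger integral of $|g|$, with ties broken arbitrarily. Then
\begin{equation}\label{eq:half}
\|g\|_1\le2|\langle\chi_{\sigma(g)},g\rangle|.
\end{equation}
Take $f\neq0$ with $Ef=\lambda f$ and $|\lambda|=\|E\|_{\op}$. Since $|U|\le1$, we have $|\lambda f|\le\|f\|_1$ almost everywhere. We may thus scale $f$ so that $\|f\|_\infty=1$, and then $|\lambda|\le\|f\|_1$. Set $I=\sigma(Ef)$ and $J=\sigma(E\chi_I)$. Using~\eqref{eq:half} twice,
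\begin{align}
\lambda^2\le\|Ef\|_1&\le2|\langle\chi_I,Ef\rangle|=2|\langle E\chi_I,f\rangle|\notag\\
&\le2\|E\chi_I\|_1\le4\Big|\int_{I\times J}U\Big|.\label{eq:step2}
\end{align}
Together with~\eqref{eq:step1}, this proves~\eqref{eq:first}.

\emph{Step 3: the graph $H$.} Split each cell of $\mathcal P$ into at most four by membership in $I$ and $J$, and obtain $H$ from $W$ by integration on the new cells. Up to a null set, $I\times J$ is a union of products of these cells, so $W_H$ and $W$ have the same integral over it. Therefore
\begin{equation}\label{eq:step3}
\Big|\int_{I\times J}U\Big|=\Big|\int_{I\times J}(W_H-W_G)\Big|\le\|W_H-W_G\|_\square,
\end{equation}
and~\eqref{eq:second} follows from~\eqref{eq:step1} and~\eqref{eq:step2}.\hfill$\square$

\begin{remark}\label{rem:two}\normalfont
A rectangle can be exchanged for a square at the cost of a factor two~\cite[Eq.~(7.1)]{bclsv}. Indeed, with $\nu(S)=\int_{S\times S}U$, the symmetry of $U$ gives
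\[
2\int_{I\times J}U=\nu(I\cup J)+\nu(I\cap J)-\nu(I\setminus J)-\nu(J\setminus I).
\]
By~\eqref{eq:step2}, one of these four sets $S$ has $|\nu(S)|\ge\lambda^2/8$. Splitting by $S$ alone in Step~3 yields~\eqref{eq:second} with $\sqrt8$ in place of $2$ and with $|V(H)|\le2|V(G)|$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:network}}\label{app:network}

Let $x_\ell$ and $\tilde x_\ell$ be the outputs of layer $\ell$ in the unpooled and pooled networks, and put $D_\ell=h_\ell(T_W)-h_\ell(T_{W_{G_\ell}})$. Every layer is $1$-Lipschitz and fixes $0$, so $\|x_\ell\|_2\le\|x\|_2$. Hence
\begin{align*}
\|x_\ell-\tilde x_\ell\|_2
&\le\|D_\ell x_{\ell-1}+h_\ell(T_{W_{G_\ell}})(x_{\ell-1}-\tilde x_{\ell-1})\|_2\\
&\le\|D_\ell\|_{\op}\|x\|_2+\|x_{\ell-1}-\tilde x_{\ell-1}\|_2.
\end{align*}
Sum over $\ell$, use $x_0=\tilde x_0$, and apply~\eqref{eq:first} or~\eqref{eq:second} to each $D_\ell$.\hfill$\square$

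\subsection{Proof of Lemma~\ref{lem:equality}}\label{app:equality}

This is the standard argument. The set $\mathcal K=\{p:0\le p\le1\}$ is weakly sequentially compact in $L^2([0,1])$, and $E$ takes weakly convergent sequences to norm convergent ones. So $|\langle p,Eq\rangle|$ attains a maximum $M$ on $\mathcal K\times\mathcal K$.

For $p\in\mathcal K$ we have $|\langle p,g\rangle|\le|\langle\chi_{\sigma(g)},g\rangle|$. We may therefore replace a maximizing $p$ by an indicator $\chi_I$, and then $q$ by an indicator $\chi_J$. Thus $M=|\int_{I\times J}U|=\|U\|_\square$.

Build $H$ from these two sets as in Step~3. Then~\eqref{eq:step3} gives $M\le\|W_H-W_G\|_\square$. Conversely, let $P$ be the operator that averages a function over each cell of $H$. It maps $\mathcal K$ into itself, and $W_G$ is constant on products of these cells. So for all sets $S,S'$,
\[
\Big|\int_{S\times S'}(W_H-W_G)\Big|=|\langle P\chi_S,EP\chi_{S'}\rangle|\le M.
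\]
The two cut norms are equal, and~\eqref{eq:second} for this $H$ coincides with~\eqref{eq:first}.\hfill$\square$

\end{document}
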